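# Analytic vector autoregression without an innovation density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the vector conditional heteroscedastic autoregressive nonlinear (CHARN) model with real-analytic mean and volatility functions. The innovation components are independent and have Hölder continuous distribution functions, so they may be singular. Under a generic rank condition we prove that the transition laws become absolutely continuous after finitely many steps. If, in addition, the innovations have full support and the usual growth condition holds, the process is geometrically ergodic. If instead they are bounded and the one-step maps have invertible Jacobians on a compact invariant set, every stationary law on that set has an infinitely differentiable density. For one series and one lag, the rank condition excludes exactly the linear homoscedastic model. Absolute continuity of the transition laws can fail in that model, and also under every modulus of continuity weaker than Hölder's. In the ergodic case we deduce, under moment conditions, asymptotic normality of local linear estimators at almost every point.

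## 1. Vector autoregression without an innovation density

Nonparametric methods for multivariate time series rest on two properties of the observed process. It has to forget its past quickly, and its lagged values have to possess a regular density. In regression the second property is an assumption about the design. In autoregression the design is produced by the model, and both properties have to be derived.

Härdle et al. (1998) developed local linear estimation for the CHARN model

$$Y_i=f(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad X_i=(Y_{i-1}^{\rm T},\dots,Y_{i-m}^{\rm T})^{\rm T},\qquad Y_i\in\mathbb R^d, \tag{1.1}$$

with i.i.d. innovations $\xi_i$. They obtained mixing from a positive innovation density, and they assumed a continuous stationary density. They also pointed out that no conditions were available under which the stationary density has many derivatives. This was their theoretical reason for avoiding the Nadaraya–Watson estimator.

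An absolutely continuous component of the noise is assumed in all the general criteria for ergodicity in total variation that we know for such models. See Chan and Tong (1985), Mokkadem (1987), Ango Nze (1992), Lu and Jiang (2001), Cline and Pu (2004) and, for multivariate GARCH, Boussama et al. (2011). Some assumption is needed. Discrete noise can destroy mixing (Andrews, 1984), and it can give a singular stationary law in linear models (Erdős, 1939) and nonlinear ones (Khomidov, 2026). Contraction arguments (Wu and Shao, 2004) work without an innovation density, but do not produce a stationary density.

We show that the nonlinearity of (1.1) can supply the regularity that the noise lacks. Suppose that $f$ and $\Sigma$ are analytic and satisfy a rank condition at a single point. Then independent innovation components with Hölder distribution functions, of any positive order, give absolutely continuous transition laws after a bounded number of steps. With full support and a growth condition this yields geometric ergodicity. With bounded noise and invertible Jacobians on a compact invariant set it yields a $C^\infty$ stationary density, which gives sufficient conditions of the kind asked for by Härdle et al. (1998).

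The closest earlier results belong to harmonic analysis. Bourgain (2010) proved that a product of many independent variables with Hölder laws has a characteristic function decaying like some small power. See also Bourgain and Dyatlov (2017) and Orponen et al. (2023). Smooth densities are known for certain random walks on finite-dimensional Lie groups (Bourgain, 2012; Benoist and de Saxcé, 2016), but the maps in (1.1) generally lie in no such group. For general nonlinear maps there are results on growth of dimension (Raz and Zahl, 2024) and Hölder bounds for stationary measures (Gorodetski et al., 2022). These do not give a density.

Bourgain's theorem is the one deep result that we use. We combine it with linearization at small scales, as in Kaufman (1984), and with a passage from coarse to fine scales that resembles the Solovay–Kitaev argument (Kitaev, 1997).

Section 2 introduces the rank condition and Section 3 states the results. Section 4 applies them to examples and to estimation. All proofs are in Section 5.

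## 2. The model

Put $D=md$ and $S=\Sigma^{1/2}$. Write a state as $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^d$. Then $X_{i+1}=F(X_i,\xi_i)$, where

$$F(x,z)=\big(f(x)+S(x)z,\;x_1,\dots,x_{m-1}\big).$$

Let $P$ be the transition kernel. We call $w=(z_1,\dots,z_k)\in\mathbb R^{dk}$ a *word* of $k$ steps, and its $dk$ real coordinates its *letters*. Set

$$T_w=F(\cdot,z_k)\circ\dots\circ F(\cdot,z_1),$$

and let $\partial T_w(x)$ be the Jacobian with respect to $x$. When $S$ is smooth and invertible, $w\mapsto T_w(x)$ is a diffeomorphism of $\mathbb R^D$ for words of $m$ steps.

For words of $L$ steps consider the map

$$w\longmapsto\big(T_w(x),\,\partial T_w(x)\big)\in\mathbb R^{D+D^2}. \tag{2.1}$$

Let $\Delta(x,w)$ be the sum of the squared minors of order $D+D^2$ of its derivative. Thus $\Delta>0$ exactly where (2.1) has rank $D+D^2$.

For fixed $x$, the observations along a path can replace the innovations as coordinates. Full rank then means that the Jacobian of the path can be moved in every direction while both end states stay fixed. In a linear homoscedastic autoregression it cannot be moved at all. Similar conditions on the linearized process are used for stochastic flows (Baxendale and Stroock, 1988).

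## 3. The regularity results

We call a law on $\mathbb R$ *$\alpha$-Hölder* if it gives mass at most $C|I|^\alpha$ to every interval $I$. Our basic assumptions are the following.

**(A1)** The components of $\xi_1$ are independent, with $\alpha$-Hölder laws for some $\alpha\in(0,1]$.

**(A2)** The functions $f$ and $\Sigma$ are real-analytic on $\mathbb R^D$, and $\Sigma(x)$ is positive definite for all $x$.

**(A3)** For some $L$, the function $\Delta$ is not identically zero.

Assumption (A1) allows every density in $L^p$, $p>1$, and also Cantor laws of arbitrarily small dimension. Assumption (A3) has to be checked at one point only.

**Theorem 1.** *Under (A1)–(A3) there is $k_0=k_0(\alpha,d,m,L)$ such that $P^k(x,\cdot)$ is absolutely continuous for all $x\in\mathbb R^D$ and $k\ge k_0$. In particular, every stationary law has a density.*

For smoothness we exclude critical points of the dynamics.

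**(A4)** The support $\mathcal Z$ of $\xi_1$ is compact. There is a compact $\mathcal K\subset\mathbb R^D$ with $F(\mathcal K\times\mathcal Z)\subset\mathcal K$ such that $\partial_{x_m}\{f(x)+S(x)z\}$ is invertible on $\mathcal K\times\mathcal Z$.

**Theorem 2.** *Assume (A1)–(A4). For every $r$ there is $k$ such that the laws $P^k(x,\cdot)$, $x\in\mathcal K$, have densities bounded in $C^r(\mathbb R^D)$. Every stationary law on $\mathcal K$ has a density in $C^\infty(\mathbb R^D)$.*

For ergodicity we replace (A4) by the growth condition of Härdle et al. (1998). Here $|\cdot|_1$ is the $L_1$-norm or its induced matrix norm.

**(A5)** The support of $\xi_1$ is $\mathbb R^d$ and $E|\xi_1|_1<\infty$. Moreover, $|f(x)|_1\le C_0+C_1|x|_1$ and $|S(x)|_1\le C_0+C_2|x|_1$, where $C_1+C_2E|\xi_1|_1<1/m$.

**Theorem 3.** *Under (A1)–(A3) and (A5), the chain has a unique stationary law $\pi$, its density $\mu$ is positive almost everywhere, and*

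$$\|P^k(x,\cdot)-\pi\|_{TV}\le C(1+|x|_1)\varrho^k$$

*for some $\varrho<1$ and all $x$ and $k$.*

The next theorem describes the scope of (A1) and (A3).

**Theorem 4.** *Assume (A2).*

*(a) There is $n_0=n_0(d,m)$ such that $(f+p,\Sigma)$ satisfies (A3) for all polynomial maps $p$ of degree at most $n_0$, except those in a closed Lebesgue null set.*

*(b) Let $d=m=1$. Then (A3) holds unless $f$ is affine and $\Sigma$ is constant. In that remaining case there is an innovation law, $\alpha$-Hölder for every $\alpha<1$, for which all $P^k(x,\cdot)$ are singular.*

*(c) Let $\psi$ be increasing, with $\psi(r)/r^\alpha\to\infty$ as $r\to0$ for every $\alpha>0$. There is an atomless law $\nu$ with $\nu(I)\le C\psi(|I|)$ such that, for independent components of law $\nu$, all $P^k(x,\cdot)$ are singular.*

Thus, for analytic models with one series and one lag, the conclusion of Theorem 1 holds for all Hölder innovations if and only if the model is not the linear homoscedastic autoregression. We do not claim that (A3) is necessary when $D>1$. The proofs give no useful numerical value of $k_0$.

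## 4. Application

Let $\xi_i$ have the Cantor law of $\sum_{j\ge1}\pm3^{-j}$, with independent fair signs, and consider

$$Y_i=\tfrac13Y_{i-1}+(1+\eta\sin Y_{i-1})\,\xi_i .$$

For $\eta=0$, the stationary characteristic function at $2\pi3^n$ is a nonzero constant times $c^n$, where $c=\prod_{j\ge1}\cos(2\pi3^{-j})$. Since $|c|>0.37>1/3$ and the stationary law has compact support, it has no $C^1$ density. For every $0<|\eta|<2/3$, Theorems 2 and 4(b) give a $C^\infty$ density. An arbitrarily small amount of heteroscedasticity is enough.

For a vector example, take a stable linear autoregression whose last coefficient matrix is invertible, with bounded innovations satisfying (A1). Some ellipsoid is mapped into its interior, so (A4) survives perturbations that are small in $C^1$ on that ellipsoid. By Theorem 4(a), almost every small polynomial perturbation of the mean, of degree at most $n_0$, gives a $C^\infty$ stationary density there.

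The invertibility in (A4) cannot be dropped. Let $Y_i=\sigma(Y_{i-1})\xi_i$, where $\sigma^2(x)=1+ax^2$, $0<a<1/3$, and $\xi_i$ is uniform on $[-b,b]$ with $b=\sqrt3$. The stationary density satisfies

$$\mu(y)=\int_{b\sigma(x)\ge|y|}\frac{\mu(x)}{2b\sigma(x)}\,dx .$$

It is a positive constant on $[-b,b]$, and $\mu(b)-\mu(b+h)$ has exact order $\sqrt h$ as $h\downarrow0$.

Theorem 3 does allow such critical points. For instance, $Y_i=aY_{i-1}+(b+cY_{i-1}^2)^{1/2}\xi_i$, with $b,c>0$, is geometrically ergodic for every Hölder innovation law of full support with $|a|+\sqrt c\,E|\xi_1|<1$.

We turn to estimation. Let $\hat f(x;v)$ and $\hat\sigma(x;v,s)$ be the local linear estimators of $v^{\rm T}f(x)$ and $v^{\rm T}\Sigma(x)s$ of Härdle et al. (1998). Use the bandwidth $h=\beta n^{-1/(4+D)}$ and a bounded, compactly supported probability kernel $K$ with mean zero and covariance $\sigma_K^2I_D$.

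**Corollary.** *Assume (A1)–(A3), (A5) and a fixed initial state. Let the innovation components be identically distributed, with mean and third moment zero, variance one and finite fourth moment. Then, for Lebesgue almost every $x$,*

$$n^{2/(4+D)}\{\hat f(x;v)-v^{\rm T}f(x)\}\xrightarrow{\mathcal L}\mathcal N\left(\frac{\beta^2\sigma_K^2}{2}\operatorname{Tr}\nabla^2(v^{\rm T}f)(x),\ \frac{\|K\|_2^2\,v^{\rm T}\Sigma(x)v}{\beta^D\mu(x)}\right),$$

*and $\hat\sigma(x;v,s)$ has the normal limit in Theorem 2 of Härdle et al. (1998).*

Neither an innovation density nor a stationary density is assumed here.

## 5. Proofs

Theorems 1–3 follow from one Fourier estimate, which needs only $C^\infty$ coefficients.

**Proposition.** *Let $\alpha\in(0,1]$, $A>0$ and an integer $q\ge0$ be given. There is $k=k(\alpha,A,q,d,m,L)$ with the following property. Let $w$ be a word of $k$ steps whose letters are independent with compactly supported $\alpha$-Hölder laws, and let $\mathcal K_0$ be compact. Suppose that on every path starting in $\mathcal K_0$ with word in the support of $w$:*

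*(i) $\partial_xF$ is invertible at each step;*

*(ii) for any $L$ consecutive steps, with initial state $y$ and word $u$, some $u$-derivative of $\Delta$ of order at most $q$ is nonzero at $(y,u)$.*

*Then $\sup_{x\in\mathcal K_0}|Ee^{\mathrm i\omega\cdot T_w(x)}|\le C(1+|\omega|)^{-A}$.*

The difficulty is that a Hölder law may look atomic at all scales near $1/|\omega|$. Lemmas 5.1–5.4 give cancellation with a small exponent. Lemma 5.5 finds a scale at which a law does not look atomic. Lemma 5.6 converts randomness at that scale into decay of any order at somewhat higher frequencies. Lemma 5.7 uses this decay to create randomness at a finer scale, and repeats the step until $|\omega|$ is reached.

Throughout, $R$ is a large parameter. Constants in $\lesssim$ and $O(\cdot)$ may depend on $k$, the laws and $\mathcal K_0$, but not on $R$ or $x$. *Exponents and required numbers of repetitions never depend on $k$.* All paths below lie in a fixed neighborhood of those in the Proposition. On this neighborhood, derivatives of each order and inverse Jacobians are bounded.

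**Lemma 5.1** (Bourgain, 2010; Bourgain and Dyatlov, 2017, Proposition 3.2). *For every $\alpha>0$ and all sufficiently large $\ell$ there are $C,\varepsilon>0$ such that*

$$|Ee^{\mathrm i\eta u_1\cdots u_\ell}|\le C|\eta|^{-\varepsilon}$$

*whenever the $u_j\in[-1,1]$ are independent and $P(u_j\in I)\le|I|^\alpha$ for all intervals $I$.*

The cited proposition treats measures of bounded mass supported away from zero. The form above follows by dyadic decomposition and by conditioning on surplus factors.

**Lemma 5.2.** *For every $\alpha\in(0,1]$ there are an integer $\ell$ and $\kappa\in(0,1)$ with the following property. Let $\Lambda\ge2$. Let $u_1,\dots,u_n$ be independent, with values in intervals of length at most one and $P(u_j\in I)\le\Lambda^\kappa|I|^\alpha$. Let $\Psi$ have derivatives of order $\ell+1$ bounded by $\Lambda^{1+\kappa}$ on the product of these intervals. Let $\mathcal B$ be the set where $|\partial_{j_1}\cdots\partial_{j_\ell}\Psi|<\Lambda^{1-\kappa}$ for all distinct $j_1,\dots,j_\ell$. Then*

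$$|Ee^{\mathrm i\Psi(u)}|\le C_{n,\alpha}\Lambda^{-\kappa}+P(u\in\mathcal B).$$

**Proof.** We first describe a splitting. Let $r\le1/2$, and let a law on an interval of length at most one give mass at most $r^{-1}|I|^\beta$ to every $I$. Up to a remainder of mass at most $r$, it is a mixture of laws $\nu'$ on subintervals $I'$ such that

$$r^{8/\beta}\le|I'|\le r,\qquad \nu'(I)\le(|I|/|I'|)^{\beta/2}. \tag{5.1}$$

To see this, choose $I'$ of length at most $r$ maximizing its mass divided by $|I'|^{\beta/2}$. Remove the restriction to $I'$ and repeat. While the remaining mass exceeds $r$, the maximum is at least $r^3$. This gives the lower bound on $|I'|$ and shows that the procedure stops. Maximality gives the second inequality in (5.1).

Put $H=16/\alpha$ and $\sigma=1/(2H\ell)$. Choose $\ell$ so large that Lemma 5.1 applies with exponent $\alpha/4$ and $(1-1/(2H))^\ell\le\sigma/2$. Let $\kappa\le\sigma/8$. We may assume that $\Lambda$ is large.

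Split all $n$ laws with $r=\Lambda^{-\sigma}$ and condition on the components. Boxes contained in $\mathcal B$ contribute at most $P(u\in\mathcal B)$. Any other box contains a point where, after relabeling, $\Theta=\partial_1\cdots\partial_\ell\Psi$ satisfies $|\Theta|\ge\Lambda^{1-\kappa}$. Fix the other $n-\ell$ variables.

Define $b$ by $\Lambda\prod_{j\le\ell}|I_j'|=\Lambda^b$, so that $3/4\le b\le1$. As long as $b>\sigma/2$, split the next of the $\ell$ laws again, after rescaling its interval to length one, with $\beta=\alpha/2$ and $r=\Lambda^{-b/(2H)}$. This replaces $b$ by a number between $b/2$ and $(1-1/(2H))b$. We stop within $\ell$ steps, with $\sigma/4\le b\le\sigma/2$. The total discarded mass is $O(\Lambda^{-\sigma/(4H)})$.

On a final box, apply the Cauchy–Schwarz inequality once in each variable. The resulting $\ell$-fold difference of $\Psi$ is an integral of $\partial_1\cdots\partial_\ell\Psi$. Hence, with independent copies $u_j'$,

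$$|Ee^{\mathrm i\Psi}|^{2^\ell}\le\Big|E\exp\Big\{\mathrm i\Theta\prod_{j\le\ell}(u_j-u_j')\Big\}\Big|+O(\Lambda^{b+\kappa-\sigma}).$$

The variables $(u_j-u_j')/|I_j'|$ satisfy Lemma 5.1 with exponent $\alpha/4$, and their frequency is at least $\Lambda^{\sigma/8}$. All errors are therefore bounded by a negative power of $\Lambda$ that depends only on $\alpha$. Decreasing $\kappa$ completes the proof. □

For a vector field $V$ write $T^*V(y)=\partial T(y)^{-1}V(T(y))$. The rank condition enters through the next lemma.

**Lemma 5.3.** *Let $u=(u^1,\dots,u^r)$ consist of $r$ groups of $L$ steps, leading through the states $y_0,\dots,y_r$. Let $V$ be smooth and $\Psi(u)=\zeta\cdot T_u^*V(y_0)$. Some mixed derivative of $\Psi$, with one letter from each group, has modulus*

$$\gtrsim|\zeta|\,|V(y_r)|\prod_{g=1}^r\Delta(y_{g-1},u^g).$$

*The constant does not depend on $V$.*

**Proof.** Let $M_g=\partial T_{u^g}(y_{g-1})$, and suppose that all the factors $\Delta$ are positive. For any orthogonal matrix $B_g$ there is a direction $h_g$ in group $g$, of norm $\lesssim1/\Delta(y_{g-1},u^g)$, in which the derivative of (2.1) is $(0,-M_gB_g)$. For every smooth field $U$ we then have

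$$\partial_{h_g}T_{u^g}^*U(y_{g-1})=B_gM_g^{-1}U(y_g).$$

Apply this for $g=1,\dots,r$ in turn to get

$$\partial_{h_1}\cdots\partial_{h_r}\Psi=\zeta\cdot B_1M_1^{-1}\cdots B_rM_r^{-1}V(y_r).$$

Take $B_g=I$ for $g\ge2$, and let $B_1$ turn the remaining vector in the direction of $\zeta$. Expand the $h_g$ in coordinates. □

**Lemma 5.4.** *Let $u$ consist of $L$ consecutive steps of the random word in the Proposition, and let $y$ be a possible state at their start. There is $\varepsilon_0=\varepsilon_0(\alpha,q)>0$ such that $P(\Delta(y,u)\le\eta)\lesssim\eta^{\varepsilon_0}$. If $|\zeta|\asymp1$, $|V|\asymp1$ and $V$ has bounded derivatives, then also $P(|\zeta\cdot T_u^*V(y)|\le\eta)\lesssim\eta^{\varepsilon_0}$.*

**Proof.** For $g$ with bounded second derivatives and small $\eta$,

$$P\big(|g|\le\eta,\ |\partial_jg|\ge\eta^{\alpha/4}\big)\lesssim\eta^{\alpha/2}. \tag{5.2}$$

Indeed, fix the other letters and cut the range of $u_j$ into $O(\eta^{-\alpha/4})$ intervals on which $\partial_jg$ varies by at most $\eta^{\alpha/4}/2$. In each of them, the event lies in an interval of length $O(\eta^{1-\alpha/4})$.

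Put $G_l=\max_{|\gamma|\le l}|\partial_u^\gamma\Delta|$. By (5.2),

$$P(G_l\le\eta)\lesssim\eta^{\alpha/2}+P(G_{l+1}\le\eta^{\alpha/4}).$$

Since $G_q$ is bounded below on the support, the first claim follows. For the second, use (5.2) and Lemma 5.3 with $r=1$. □

**Lemma 5.5.** *Let $s_1<\dots<s_{l+1}$ and $a<b$. Suppose that a law on $\mathbb R^N$ is carried by $O(R^a)$ cubes of side $R^{-s_1}$ and gives mass $O(R^{-b})$ to balls of radius $R^{-s_{l+1}}$. Put $\varepsilon=(b-a)/(4l)$. Up to mass $O(R^{-\varepsilon})$, the law is a mixture of normalized restrictions. Each of them, for some $i\le l$, has support of diameter $O(R^{-s_i})$ and gives mass $O(R^{-\varepsilon})$ to balls of radius $R^{-s_{i+1}}$.*

**Proof.** Use nested dyadic cubes of sides comparable to $R^{-s_i}$. Discard the cubes of the first generation with mass below $R^{-(a+b)/2}$.

For each remaining point, the masses of the cubes containing it fall by a factor $O(R^{-2l\varepsilon})$ from the first generation to the last. They therefore fall by a factor $O(R^{-2\varepsilon})$ from some generation $i$ to the next. Let $E_i$ be the set of points for which $i$ is the first such index.

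For a cube $Q$ of generation $i$, discard $E_i\cap Q$ if its relative mass in $Q$ is below $R^{-\varepsilon}$. The normalized restrictions to the other sets $E_i\cap Q$ have the required properties. □

We now fix the parameters. With $\ell$ and $\kappa$ from Lemma 5.2, set

$$t_*=\frac{\alpha\kappa}{100(\ell+2)},\qquad t_0=\frac{\alpha t_*}2,\qquad J=\lceil3/t_0\rceil,\qquad \theta=R^{-t_0/(4DJ)}.$$

Let $\rho=R^{-t}$ with $t_0\le t\le t_*$. Then $\rho^J\le R^{-3}$ and $\theta^{2DJ}\ge\rho^{1/2}$.

Fix a *reference word* in the support, together with its path. In Lemmas 5.6 and 5.7 all letters differ from the reference letters by $O(\rho)$. For a subword $v$ whose reference initial state is $\bar x$, define its scaled Taylor coefficients

$$j(v)=\big(\rho^{|\gamma|}\partial^\gamma T_v(\bar x)\big)_{|\gamma|\le J}\in\mathbb R^N.$$

The dimension $N$ depends only on $J$ and $D$, and not on the length of $v$. For $|y-\bar x|\lesssim\rho$,

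$$(T_v-T_{v'})(y)=p\big((y-\bar x)/\rho\big)+O(\rho^{J+1}), \tag{5.3}$$

where $p$ has degree at most $J$ and coefficient norm comparable to $|j(v)-j(v')|$. The derivatives of order $l\le J$ of the left side are $O(\rho^{-l}\{|j(v)-j(v')|+R^{-3}\})$.

A *unit* of depth $s$ and exponent $\varepsilon$ is a stretch of consecutive steps consisting of three independent parts, in this order.

* The *spreader*. All its letters are fixed except for $D$ independent ones. Each of these gives mass $O(R^{-\varepsilon})$ to intervals of length $\rho\theta$. On the reference path, the derivatives of the end state with respect to these letters have determinant $\gtrsim\theta^D$ in modulus.
* The *mixer*. It consists of $\ell$ groups of $L$ steps with independent letters, each giving mass $O(\rho^{-2}|I|^\alpha)$ to intervals $I$. On the reference path, $\Delta\ge\rho^{1/2}$ for every group.
* The *core*. This is a random word $v$, whose letters may be dependent. The law of $j(v)$ has support of diameter $O(R^{-s})$ and gives mass $O(R^{-\varepsilon})$ to balls of radius $R^{-1.1s}$.

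A *system of $n$ units* is a stretch containing $n$ disjoint independent units, with all other letters fixed. We write $T$ for its map and $x$ for its reference initial state.

**Lemma 5.6.** *Let $\alpha/4\le s\le0.8$ and $\varepsilon,A>0$. There is $n$ such that every system of $n$ units of depth $s$ and exponent $\varepsilon$ satisfies*

$$E\sup_{R^{1.2s}\le|\omega|\le R^{1.9s}}\big|E(e^{\mathrm i\omega\cdot T(x)}\mid\mathcal G)\big|\lesssim R^{-A},$$

*where $\mathcal G$ is generated by the spreaders and mixers.*

**Proof.** *Linearization.* Choose a possible value $v_b^0$ of each core $v_b$. Let $T^0$ be the map with all cores replaced by these values, and put $M=\partial T^0(x)$. On the path of $T^0$, let $y_b$ be the state before core $b$, and let $M_b$ be the Jacobian from $x$ to the end of that core. Both depend only on the spreaders and mixers of units $1,\dots,b$.

Fix a nonrandom $\zeta$ with $R^{1.2s}\lesssim|\zeta|\lesssim R^{1.9s}$, and define

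$$\Phi=\zeta\cdot M^{-1}\{T(x)-T^0(x)\},\qquad \varphi_b(v)=\zeta\cdot M_b^{-1}(T_v-T_{v_b^0})(y_b).$$

The two paths differ by $O(R^{-s})$, and $T_{v_b}-T_{v_b^0}$ has derivative $O(R^{-s}/\rho)$. Taylor expansion along the path therefore gives

$$\Big|\Phi-\sum_b\varphi_b(v_b)\Big|\lesssim|\zeta|R^{-2s}/\rho\lesssim R^{-\alpha/80}. \tag{5.4}$$

*One unit.* Put $a_b=|E(e^{\mathrm i\varphi_b(v_b)}\mid\mathcal G)|$. We claim that, uniformly in the earlier units,

$$E(a_b^2\mid\text{earlier units})\lesssim R^{-\varepsilon}+R^{-\alpha\kappa/40}. \tag{5.5}$$

Expand the square using independent copies $v,v'$ of the core. Outside probability $O(R^{-\varepsilon})$, we have $\delta=|j(v)-j(v')|\ge R^{-1.1s}$. Fix such a pair and put

$$V=(\partial T_{v_b^0})^{-1}(T_v-T_{v'}).$$

First fix the mixer, and let $z\in\mathbb R^D$ be the deviation of the spreader letters from their reference values, divided by $\rho$. Then $y_b=y^*+\rho Bz+O(\rho^2)$, where $\|B\|\lesssim1$ and $\|B^{-1}\|\lesssim\theta^{-D}$. By (5.3), some coordinate of $(T_v-T_{v'})(y_b)$ equals $\tilde p(z)+O(\rho\delta)$, where $\tilde p$ has degree at most $J$ and coefficient norm $\gtrsim\theta^{DJ}\delta$.

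On a bounded interval, a univariate polynomial of degree at most $J$ has modulus $\gtrsim\theta^J$ times its coefficient norm at all points at distance at least $\theta$ from its roots. Applying this to one coordinate of $z$ at a time gives $|\tilde p(z)|\gtrsim\theta^{2DJ}\delta$ outside probability $O(R^{-\varepsilon})$. Hence

$$|V(y_b)|\gtrsim\rho^{1/2}\delta\quad\text{outside probability }O(R^{-\varepsilon}). \tag{5.6}$$

Now fix the spreader instead. As a function of the mixer word $u$,

$$\varphi_b(v)-\varphi_b(v')=\zeta'\cdot T_u^*V(y)=:\Psi(u),$$

where $y$ and $\zeta'$ are fixed and $|\zeta'|\asymp|\zeta|$. Put $\Lambda=|\zeta|\delta\gtrsim R^{\alpha/40}$. The choice of $t_*$ gives $\rho^{-\ell-2}=o(\Lambda^\kappa)$.

The derivatives of $\Psi$ of order $\ell+1$ are $O(\Lambda\rho^{-\ell-1})$. We have $\Delta\gtrsim\rho^{1/2}$ throughout the mixer. So wherever the lower bound in (5.6) holds, Lemma 5.3 supplies a mixed derivative of order $\ell$ and size $\gtrsim\Lambda\rho^{(\ell+1)/2}$. Apply Lemma 5.2 and average over the spreader. By (5.6) and Fubini's theorem, this proves (5.5).

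*Many units.* Condition on $\mathcal G$. Replace $\Phi$ by its Taylor polynomial in the core letters, of degree $K_1=\lceil(A+2)/t_0\rceil$. The error is $O(R^{-A})$. Let $\mathcal E$ be this polynomial minus $\sum_b\varphi_b(v_b)$. It is a sum of $O(1)$ terms, each of size $O(R^2)$ and depending on at most $K_1$ cores.

We may assume $A\ge1$, so that $|\mathcal E|\lesssim R^{-\alpha/80}$ by (5.4). Replace $e^{\mathrm i\mathcal E}$ by its Taylor polynomial of degree $K_2=\lceil80A/\alpha\rceil$, again with error $O(R^{-A})$. Each resulting term involves at most $K_1K_2$ cores, and the other cores factor out by independence. Therefore

$$|E(e^{\mathrm i\Phi}\mid\mathcal G)|\lesssim R^{-A}+R^{2K_2}\sum_{|I|\le K_1K_2}\ \prod_{b\notin I}a_b .$$

By (5.5) and successive conditioning, each product has expectation $O(R^{-\varepsilon'(n-K_1K_2)})$, where $2\varepsilon'=\min(\varepsilon,\alpha\kappa/40)$. Neither $K_1$ nor $K_2$ depends on $n$. For large $n$, the expectation of the left side is thus $O(R^{-A})$.

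Finally, $E(e^{\mathrm i\Phi}\mid\mathcal G)$ is Lipschitz in $\zeta$ with constant $O(1)$. Take a net of mesh $R^{-A}$ with $O(R^{(A+2)D})$ points, and apply the bound just proved with $A+(A+2)D$ in place of $A$. This controls the supremum over $\zeta$. Substitute $\zeta=M^{\rm T}\omega$. □

**Lemma 5.7.** *Let $\alpha/4\le s\le0.8$ and $\varepsilon,A>0$. There is $n$ such that every system of $n$ units of depth $s$ and exponent $\varepsilon$ satisfies $|Ee^{\mathrm i\omega\cdot T(x)}|\lesssim R^{-A}$ for $|\omega|=R$.*

**Proof.** For $s\ge0.6$ this follows from Lemma 5.6. Let $s<0.6$, put $s_1=s(1+1/(20N))$, and suppose the claim known for all depths in $[s_1,0.8]$ and all exponents. Finitely many such induction steps reach every $s\ge\alpha/4$.

Take $n_1$ from Lemma 5.6 with $A=2$, and consider $n_1+1$ successive units. Let $v$ be the word from the start of the first core to the end of the last unit. Condition on the first core and on the spreaders and mixers inside $v$.

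Changing the other cores changes $T_v$ by $O(R^{-s})$ on the $\rho$-ball around its reference initial state $\bar x$. By (5.3) and the equivalence of norms on polynomials, $j(v)$ has conditional support of diameter $O(R^{-s})$. This support is covered by $O(R^{s/20})$ cubes of side $R^{-s_1}$.

Let $\chi$ be the conditional characteristic function of $T_v(\bar x)$. By Lemma 5.6, outside conditioning values of probability $O(R^{-1})$, we have $|\chi(\omega')|\le R^{-1}$ for $R^{1.2s}\le|\omega'|\le R^{1.9s}$. For every ball $Q$ of radius $R^{-1.3s}$, Esseen's concentration inequality then gives

$$P(T_v(\bar x)\in Q)\lesssim R^{-1.3sD}\int_{|\omega'|\le R^{1.3s}}|\chi(\omega')|\,d\omega'\lesssim R^{-s/10}.$$

The vector $T_v(\bar x)$ is part of $j(v)$, so the same bound holds for $j(v)$.

Apply Lemma 5.5 with $a=s/20$, $b=s/10$ and $s_i=1.1^{i-1}s_1$ for $i\le4$. Note that $s_4>1.3s$ and $s_3<0.8$. Up to mass $O(R^{-\varepsilon_1})$, with $\varepsilon_1=s/240$, the law of $v$ is a mixture of core laws of depths $s_1$, $s_2$ and $s_3$. Together with the spreader and mixer of the first unit, each such core forms a new unit of exponent $\min(\varepsilon,\varepsilon_1)$.

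Let $n_2\ge A/\varepsilon_1$ be sufficient for each of these three depths. Take $6n_2$ disjoint groups of $n_1+1$ units, and draw their mixture components independently. More than half fall in the remainder only with probability $O(R^{-A})$. Otherwise $n_2$ of them are units of the same depth. Condition on the components and on all letters outside these units, and apply the induction hypothesis. □

**Proof of the Proposition.** Put $R=|\omega|$. We shall find sufficiently many units outside probability $O(R^{-A})$. Divide time into *frames*, each consisting, in order, of:

* $L$ steps, called the selector;
* one step, whose first letter is called the candidate;
* $\ell L$ steps, intended as a mixer;
* one step, intended as a core.

Apply Lemma 5.5 to each candidate, with $a=t_0$ and $b=\alpha t_*=2t_0$. Use depths starting at $t_0$, increasing by $t_0/(4DJ)$, and ending at the first value above $t_*$. Reveal the mixture components.

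If there are enough frames, then outside probability $O(R^{-A})$ any prescribed number of candidates have a common depth $t\in[t_0,t_*]$. Put $\rho=R^{-t}$. These candidates lie in intervals of length $O(\rho)$ and satisfy the mass bound required of spreader letters.

Group their frames into successive batches of $D$. In each batch keep the $D$ candidates random. In its last frame also keep the mixer letters and the first core letter random, but reveal their cells in a grid of mesh $\rho$. Reveal every other letter exactly. The reference word consists of the revealed values and one point from the support of each remaining law.

Given everything revealed before a batch, each of the following fails with probability bounded by a fixed negative power of $R$.

1. *All its revealed cells have mass at least $\rho^2$.* Cells of smaller mass have total mass $O(\rho)$.

2. *Each mixer group has $\Delta\ge\rho^{1/2}$ on the reference path.* This follows from Lemma 5.4, because passing to reference letters changes $\Delta$ by $O(\rho)$.

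3. *The candidates satisfy the determinant condition.* Pull their derivative vectors back to time zero along the reference path. Each has the form $B\,T_u^*V(y)$. Here $u$ is the selector of its frame, the state $y$ and the invertible matrix $B$ are determined by the past, and $V=(\partial_xF)^{-1}\partial_{z^{(1)}}F$, where $z^{(1)}$ is the first letter and the candidate's step takes its reference value. We have $|V|\asymp1$, and $V$ is independent of $u$. Choose a unit vector orthogonal to the earlier vectors of the batch. By Lemma 5.4, the new vector has a component of size at least $\theta$ along it, outside probability $O(\theta^{\varepsilon_0})$. The determinant is then at least $\theta^D$ in modulus.

For the core step, $j$ is a bi-Lipschitz function of its one random letter, since $S$ is invertible. When property 1 holds, apply Lemma 5.5 to this letter with $a=\alpha/4$ and $b=\alpha/2-2t_*$. Use the depths $1.1^i\alpha/4$, $i\ge0$, up to the first value above $1/2$. Outside a negative power of $R$, the component drawn is a core law whose depth lies in a fixed finite subset of $[\alpha/4,1/2]$.

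Thus each batch becomes a unit, except with conditional probability $O(R^{-\varepsilon})$ for some $\varepsilon>0$ independent of $k$. With enough batches, outside probability $O(R^{-A})$, some depth occurs as often as Lemma 5.7 requires. Condition on all other letters and apply that lemma. □

**Proof of Theorem 1.** Under (A3) the image of (2.1) contains an open set for some $x$. Hence $\det\partial_xF$ is not identically zero. Take $k$ from the Proposition with $q=0$ and $A=D+2$.

Fix $x$, and consider a word $w_0$ of $m$ steps followed by a word $w$ of $k$ steps. Each Jacobian determinant and each value of $\Delta$ along $w$ is an analytic function of $(w_0,w)$. None vanishes identically, because every state can be reached in $m$ steps. By Fubini's theorem and induction on the dimension, the zero set of a nonzero analytic function is null for every product of atomless laws.

For almost every $w_0$, the open set of $w$ on which all these functions are nonzero therefore has probability one. Partition it into countably many boxes whose closures it contains. Conditionally on a box of positive probability, the letters are independent and $\alpha$-Hölder. The Proposition shows that $T_w(T_{w_0}(x))$ has an integrable characteristic function on each box.

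Hence $P^{m+k}(x,\cdot)$ is absolutely continuous for every $x$. The Chapman–Kolmogorov equation extends this to later times and to stationary laws. □

**Proof of Theorem 2.** The invertibility in (A4) is equivalent to that of $\partial_xF$. Fix $x\in\mathcal K$, and let $w_0$ have $m$ steps. Neither $\det\partial T_{w_0}(x)$ nor $\Delta(T_{w_0}(x),u)$ vanishes identically in $(w_0,u)$, so they are simultaneously nonzero somewhere.

After replacing $L$ by $L+m$, we thus have $\Delta(x,\cdot)\not\equiv0$ for every $x\in\mathcal K$. Analyticity and compactness of $\mathcal K\times\mathcal Z^L$ give an order $q$, independent of $k$, for which (ii) holds.

Apply the Proposition with $A=D+r+1$ and use Fourier inversion. A stationary law on $\mathcal K$ satisfies $\pi=\pi P^k$ for every $k$, so its characteristic function decays faster than every power. □

**Proof of Theorem 3.** Take $k$ as in the proof of Theorem 1, and choose one path on which all the determinants and all values of $\Delta$ are nonzero. Restrict the initial state to a small ball and the word to a small box around this path. The box has positive probability.

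By the Proposition and dominated convergence in the inversion formula, the restricted transition density is jointly continuous in the initial and final states. Hence there are open balls $U$ and $B$ with

$$P^k(x,E)\ge c\operatorname{Leb}(E\cap B)\qquad\text{for }x\in U.$$

The function $P^m(\cdot,U)$ is positive by full support, and it is lower semicontinuous. So $P^{m+k}$ and $P^{m+k+1}$ satisfy such a minorization on every compact set. The chain is irreducible and aperiodic, and compact sets are small.

Let $W(x)=\sum_{j=1}^m(m-j+1)|x_j|_1/m$ and $a=C_1+C_2E|\xi_1|_1$. Then

$$PW(x)\le W(x)-(1/m-a)|x|_1+C\le\{1-(1/m-a)\}W(x)+C.$$

For an irreducible aperiodic chain, such a drift inequality with small sublevel sets gives a unique stationary law and geometric convergence with factor $1+W(x)$ (Meyn and Tweedie, 1993, Theorem 15.0.1). The density $\mu$ exists by Theorem 1.

The minorization shows that $\mu$ is bounded below on $B$. Choose $x_0\in B$ such that $\det\partial T_w(x_0)$ is not identically zero over words of $m$ steps. Almost every $y$ equals $T_w(x_0)$ for a word at which this determinant is nonzero. For all $w'$ near $w$, the map $T_{w'}$ sends a neighborhood of $x_0$ in $B$ diffeomorphically onto a set containing a fixed neighborhood of $y$. These words have positive probability. Thus $\pi=\pi P^m$ has density bounded below near $y$. □

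**Proof of Theorem 4.** (a) Put $L=(m+1)D^2+m$. Choose distinct observations $y_{1-m},\dots,y_L$, with states $x^i=(y_i,\dots,y_{i-m+1})$. By Hermite interpolation, a polynomial $p$ of degree at most $3L$ can give $\tilde f=f+p$ any derivatives up to order two at $x^0,\dots,x^{L-1}$.

Prescribe $\tilde f(x^i)=y_{i+1}$ and $\partial\tilde f(x^i)=(0,\dots,0,I_d)$. The path then has the zero word, and each one-step Jacobian is the cyclic block shift $\Pi$. Let all Hessians vanish except at the times $\tau=l(m+1)$, $1\le l\le D^2$. At such a time, let the derivative of $\partial\tilde f$ in the first scalar coordinate be $\lambda B_\tau$, where $B_\tau$ is a $d\times D$ matrix.

Vary the first coordinate of $y_\tau$, keeping all other observations fixed. The end states do not move. The derivative of the path Jacobian is

$$\lambda\,\Pi^{L-\tau-1}\iota B_\tau\Pi^\tau+O(1)\qquad(\lambda\to\infty),$$

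where $\iota$ embeds $\mathbb R^d$ as the first block. Each residue of $\tau$ modulo $m$ occurs $dD$ times. We can therefore choose the $B_\tau$ so that the leading terms form a basis of the $D\times D$ matrices.

For large $\lambda$ this gives $\Delta(x^0,0)>0$. Since $\Delta(x^0,0)$ is analytic in the coefficients of $p$, its zero set is closed and null.

(b) Put $g=S'/S$ and $a=f'-gf$. The Jacobian along the path $x\to y\to x'$ is

$$\{a(x)+g(x)y\}\{a(y)+g(y)x'\}.$$

If (A3) fails, this is constant in $y$ for all $x,x'$. Suppose that $g(x)\ne0$ for some $x$. Then the first factor has exactly one zero, so the product vanishes identically, which forces $g\equiv0$. This contradiction shows that $S$ is constant. Now $f'(x)f'(y)$ is constant in $y$, so $f$ is affine.

Conversely, let $f$ have constant slope $a$ and let $S$ be constant. Put

$$E_n=\{z:\operatorname{dist}(a^j\omega_nz,\mathbb Z)\le n^{-2}\text{ for }0\le j<n\}.$$

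By almost periodicity there are $c_n,K_n>0$, independent of $\omega_n$, such that every interval of length $K_n/\omega_n$ contains an interval in $E_n$ of length $l_n=c_n/\omega_n$.

Construct nested families of intervals. Fill each interval of generation $n-1$ with intervals of length $K_n/\omega_n$, keep one such subinterval in each, and divide the mass equally. The density at generation $n$ is at most $H_n=\prod_{i\le n}2K_i/c_i$. Let the frequencies grow so fast that $H_n\le\log(1/l_{n-1})$ for $n\ge2$. The limit law satisfies

$$\nu(I)\le3H_n|I|\qquad\text{for }l_n\le|I|\le l_{n-1},$$

so it is Hölder of every order below one.

For each $n\ge k$, the variable $\omega_n\sum_{j<k}a^j\xi_j$ lies within $k/n^2$ of an integer. Hence $\sum_{j<k}a^j\xi_j$ is carried by a Lebesgue null set.

(c) For each $K$ we have $\psi(K^{-n}/2)\ge2^{-n}$ for large $n$. Choose $K_n\ge3$ nondecreasing to infinity so slowly that $r_n=K_n^{-n}$ satisfies $\psi(r_n/2)\ge2^{-n}$ for large $n$. Let $\nu$ be the law of $\sum_n\epsilon_nr_n$, with independent fair $\epsilon_n\in\{0,1\}$.

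An interval shorter than $r_n/2$ has mass at most $2^{-n}$, which gives the required modulus. The support of a word of $k$ steps is covered by $2^{ndk}$ cubes of side $O(r_n)$. Its image under the locally Lipschitz map $w\mapsto T_w(x)$ has measure $O(2^{ndk}r_n^D)$, which tends to zero. □

**Proof of the Corollary.** Let $x$ be a Lebesgue point of $\mu$ with $\mu(x)>0$. The proofs of Härdle et al. (1998) use the innovation density and the continuity of $\mu$ only to obtain their Lemma 5.2. That lemma concerns

$$g_n(y)=\varphi_1(y)\,(\varphi_2K)\big((y-x)/h\big),$$

with $\varphi_1$ continuous near $x$ and $\varphi_2$ bounded. It asserts that $(nh^D)^{-1}\sum_ig_n(X_i)$ tends to $\mu(x)\varphi_1(x)\int\varphi_2K$ in probability, and that its expectation has the same limit.

For the stationary chain, the expectation converges by the Lebesgue point property. By Theorem 3, the covariance at lag $j$ is $O(\min(h^D,\varrho^j))$. The variance of the normalized sum is therefore $O(\log n/(nh^D))$, which tends to zero.

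For a fixed initial state, omit the first $\lceil\log^2n\rceil$ terms, whose contribution is negligible. By Theorem 3, the rest of the trajectory is within $o(1/n)$ of the stationary one in total variation. This proves their Lemma 5.2 at $x$, and their Taylor expansions and martingale limit arguments apply unchanged. □
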